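# An Elementary Proof of the Error Estimates for a Regularized Interacting Particle Filter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the weak and strong error estimates of LeGland, Musso and Oudjane for the particle filter that is regularized before each correction step. For likelihoods bounded above and away from zero, both estimates follow from one recursion, with $n$ in place of the factor $2^n$. The recursion needs a Sobolev bound on the filter and a first order total variation bound for the Euler scheme. We prove these two bounds together, from one matrix inequality, without Malliavin calculus or nondegenerate noise. For this we assume bounded smooth coefficients with bounded derivatives, likelihoods with two bounded continuous derivatives, and an initial density in $W^{2,1}$. The resulting constants depend on all these data. The strong estimate also requires moment conditions and a bandwidth at most one.

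## 1. Introduction

Let the hidden state solve the equation

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t\ ,\qquad X_0\sim\mu_0\ ,$$

assumed well posed in $\mathbf R^m$, where $W$ is an $r$–dimensional Wiener process. Set $t_0=0$, and let observations be made at times $0<t_1<t_2<\cdots$. The observations are kept fixed, and they enter only through their likelihood functions $\Psi_n$. As in LeGland, Musso and Oudjane [1], each $\Psi_n$ is bounded and bounded away from zero, so that

$$\delta_n=\sup\Psi_n/\inf\Psi_n<\infty\ .$$

If $Q_n$ is the transition kernel from $t_{n-1}$ to $t_n$, the filter is given by

$$\mu_{n|n-1}=Q_n^*\,\mu_{n-1}\ ,\qquad \mu_n=\Psi_n\cdot\mu_{n|n-1}\ ,\qquad\text{where}\quad \Psi\cdot\mu=\frac{\Psi\,\mu}{\langle\mu,\Psi\rangle}\ .$$

We write $\|\cdot\|$ for the total variation norm of a measure and for the supremum norm of a function. Vectors carry the Euclidean norm. The space $C_b^\infty$ consists of the smooth functions that are bounded together with each of their derivatives. Put

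$$\|\mu\|_{2,1}=\sum_{|\alpha|\le2}\|\partial^\alpha\mu\|\ ,\qquad |\mu|_{2,1}=\sum_{|\alpha|=2}\|\partial^\alpha\mu\|\ ,$$

where $\|\partial^\alpha\mu\|\in[0,\infty]$ is the total variation of the distributional derivative, i.e. the best constant in

$$|\langle\mu,\partial^\alpha\phi\rangle|\le\|\partial^\alpha\mu\|\,\|\phi\|\ ,\qquad\phi\in C_b^\infty\ .\tag{1}$$

When $\mu$ has a density in $W^{2,1}$, these are the usual Sobolev norm and seminorm of that density.

The correction step is handled by a known identity, see Del Moral [2] and Del Moral, Hu and Wu [3]. Let $G_n=\Psi_n/\sup\Psi_n$, and define the Markov kernel

$$R_n(x,\cdot)=G_n(x)\,\delta_x+(1-G_n(x))\,\mu_n\ ,$$

where $\delta_x$ is the Dirac mass at $x$.

**Lemma 1.1** *For any probability distribution $\nu$,*

$$\Psi_n\cdot\nu-\mu_n=\frac{R_n^*\,(\nu-\mu_{n|n-1})}{\langle\nu,G_n\rangle}\ ,\qquad\text{and}\qquad\frac1{\langle\nu,G_n\rangle}\le\delta_n\ .$$

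**Proof:** By definition, $R_n^*\nu-\mu_n=\langle\nu,G_n\rangle\,(\Psi_n\cdot\nu-\mu_n)$. Taking $\nu=\mu_{n|n-1}$ shows that $R_n^*\mu_{n|n-1}=\mu_n$, and the identity follows. Finally $G_n\ge1/\delta_n$. ■

The main results of [1], Theorems 6.2 and 7.2, bound the error of a regularized particle approximation of $\mu_n$ in a weak and in a strong sense. Their regularity assumptions are not specified, and the second theorem is stated without proof. Errors are propagated there by a one–step induction, which is now standard, see Kelly and Stuart [4]. For estimates uniform in time, under further hypotheses, see LeGland and Oudjane [5] and Del Moral and Gerber [6].

The hard part of the argument lies in two inputs to this induction. One is the propagation of Sobolev regularity, asserted in [1] without proof. The other is the total variation error of the Euler scheme. It is taken from Bally and Talay [7], whose proof uses Malliavin calculus under a uniform Hörmander condition. The later approach of Bally, Caramellino and Poly [8] also uses Malliavin type calculus and nondegeneracy.

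Our simplification is to replace both inputs by one finite dimensional computation, which uses the smoothness of the initial density instead of smoothing by the noise. It works under the following hypothesis, which allows $\sigma=0$.

**Assumption A** *The coefficients $b$ and $\sigma$ belong to $C_b^\infty$, each $\Psi_n$ is $C^2$ with bounded first and second derivatives, and $\mu_0$ has a density in $W^{2,1}$.*

The recursion itself does not use Assumption A. It therefore also gives the estimates of [1] under any other hypotheses for which their constants exist, see Remarks 4.3 and 5.2.

The devices used in Section 3 have precedents. Gaussian integration by parts along an interpolation is classical, and a duality approach to the Euler error, based on Malliavin calculus, is due to Clément, Kohatsu–Higa and Lamberton [9]. Moving derivatives to the initial point through the inverse Jacobian is standard for stochastic flows, see Kunita [10]. We know of no earlier proof that combines them as below, or that yields the Euler estimate of Proposition 3.3.

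## 2. Regularized interacting particle method

Let $K$ be a symmetric probability density with finite second moment. For $h\ge0$, let $K_h*\mu$ be the law of $\xi+h\,\varepsilon$, where $\xi\sim\mu$ and $\varepsilon\sim K$ are independent. For $h>0$ this is convolution with $K_h(x)=h^{-m}K(x/h)$.

Let $\mathcal S^N(\pi)$ be the empirical distribution of $N$ independent draws from $\pi$. Let $\bar Q_n$ be the kernel of the Euler scheme on a subdivision of $[t_{n-1},t_n]$ with mesh $\Delta_n$. The method of [1, Section 5] is

$$\bar\mu_0=\mu_0\ ,\qquad\pi_n=\bar Q_n^*\,\bar\mu_{n-1}\ ,\qquad\bar\mu_n=\Psi_n\cdot\big(K_h*\mathcal S^N(\pi_n)\big)\ .$$

With $\mathbf E_{\rm MC}$ the expectation over the simulations, the weak and strong norms of a random signed measure $\eta$ are

$$\|\eta\|_{\rm w}=\sup_{\|\phi\|\le1}\mathbf E_{\rm MC}|\langle\eta,\phi\rangle|\ ,\qquad\|\eta\|_{\rm s}=\mathbf E_{\rm MC}\|\eta\|\ ,$$

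where $\phi$ ranges over measurable functions. Both equal $\|\eta\|$ when $\eta$ is deterministic. Neither increases when a deterministic Markov kernel is applied to $\eta$, or when $\eta$ is multiplied by a random number in $[0,1]$.

Set

$$J(\mu)=\int|x|^{m+1}\mu(dx)\ ,\qquad V=\int(1+|y|^{m+1})\,K^2(y)\,dy\ ,$$

$$C=\tfrac12\int|y|^2K(y)\,dy\ ,\qquad C'=\Big(2^m\,V\int\frac{dx}{1+|x|^{m+1}}\Big)^{1/2}.$$

The next two lemmas are classical in substance, see Holmström and Klemelä [11] and Raviart [12].

**Lemma 2.1** *The sampling error $\eta_n=K_h*(\mathcal S^N(\pi_n)-\pi_n)$ satisfies $\|\eta_n\|_{\rm w}\le1/\sqrt N$. If $V<\infty$ and $0<h\le1$, then*

$$\|\eta_n\|_{\rm s}\le\frac{C'}{\sqrt{N h^m}}\,\Big(1+\sqrt{\mathbf E_{\rm MC}\,J(\pi_n)}\,\Big)\ .$$

**Proof:** Condition on $\pi_n$. If $\|\phi\|\le1$, then $\langle\eta_n,\phi\rangle$ is centered with variance at most $1/N$, which gives the first bound.

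The density of $\eta_n$ at $x$ is centered with variance at most $(K_h^2*\pi_n)(x)/N$. By the Cauchy–Schwarz inequality, the conditional mean of $\|\eta_n\|$ is therefore at most

$$\frac1{\sqrt N}\,\Big(\int\frac{dx}{1+|x|^{m+1}}\Big)^{1/2}\Big(\int(1+|x|^{m+1})\,(K_h^2*\pi_n)(x)\,dx\Big)^{1/2}.$$

For $h\le1$ we have $1+|\xi+hy|^{m+1}\le2^m(1+|\xi|^{m+1})(1+|y|^{m+1})$, so the last integral is at most $2^mVh^{-m}(1+J(\pi_n))$. Take expectations and use Jensen's inequality. ■

**Lemma 2.2** *If $|\mu|_{2,1}<\infty$, then $\|K_h*\mu-\mu\|\le C\,h^2\,|\mu|_{2,1}$.*

**Proof:** Let $\phi\in C_b^\infty$. Since $K$ is centered, Taylor's formula gives

$$\langle K_h*\mu-\mu,\phi\rangle=h^2\sum_{|\alpha|=2}\int\!\!\int_0^1(1-t)\,\frac{2y^\alpha}{\alpha!}\,\langle\mu,\partial^\alpha\phi(\cdot+thy)\rangle\,dt\,K(y)\,dy\ .$$

Apply (1) and $2|y^\alpha|/\alpha!\le|y|^2$. ■

## 3. Time discretization scheme

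In this section $b,\sigma\in C_b^\infty$, and $c\ge1$ denotes a constant that depends only on $b$ and $\sigma$ and may change from line to line. We join one Euler step to two half steps by a parameter $\theta$. The derivative in $\theta$ and the derivatives in space will then obey a single linear recursion.

For $\theta\in[0,1]$ and $\omega=(s,w,w')\in\mathbf R\times\mathbf R^r\times\mathbf R^r$, put

$$y=x+b(x)\,s+\sigma(x)\,w\ ,\qquad F(x,\omega)=y+b_\theta\,s+\sigma_\theta\,w'\ ,$$

where $b_\theta=(1-\theta)\,b(x)+\theta\,b(y)$ and $\sigma_\theta=(1-\theta)\,\sigma(x)+\theta\,\sigma(y)$. For $s>0$, let $\mathbf E_s$ be the expectation when $w,w'$ are independent $\mathcal N(0,sI)$ vectors. Under this law, $F$ is one Euler step of length $2s$ if $\theta=0$, and two Euler steps of length $s$ if $\theta=1$.

Since $F(x,0)=x$, there is $\rho\in(0,1]$ such that the Jacobian matrix $\nabla_xF$ is within $1/2$ of $I$ for $|\omega|\le\rho$, for all $x$ and $\theta$. Fix a smooth function $\chi(\omega)\in[0,1]$, equal to $1$ near $0$, with compact support in $\{|\omega|<\rho\}$. Define

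$$\Gamma_s\,\phi=\mathbf E_s[\chi\;\phi\circ F]\ .$$

This operator preserves $C_b^\infty$. Since $1-\chi\le\min(1,c\,|\omega|^4)$, the cutoff costs only

$$\|\Gamma_s\,\phi-\mathbf E_s[\phi\circ F]\,\|\le c\,s^2\,\|\phi\|\ .\tag{2}$$

Call a function of $(x,\omega)$ *admissible* if it belongs to $C_b^\infty$ and vanishes for $\omega$ outside the support of $\chi$. It may depend on $\theta$, provided its bounds are uniform in $\theta$. For a vector function $f=(f_\alpha)_{|\alpha|\le2}$, put $Df=\sum_\alpha\partial^\alpha f_\alpha$. By (1),

$$|\langle\mu,Df\rangle|\le\|\mu\|_{2,1}\,\|f\|\ ,\qquad f\in C_b^\infty\ .\tag{3}$$

**Lemma 3.1** *There are an admissible matrix $A$ and an admissible vector $a$, with $A(x,0)=I$ and $a(x,0)=0$, such that for all $s>0$ and $f,\phi\in C_b^\infty$*

$$\Gamma_s\,Df=D\,\mathbf E_s[A\;f\circ F]\ ,\qquad\partial_\theta\Gamma_s\,\phi=s\,D\,\mathbf E_s[a\;\phi\circ F]\ .$$

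**Proof:** Let $\gamma$ be admissible, with $\gamma(\cdot,0)$ equal to a constant $\lambda$. With $B=(\nabla_xF)^{-1}$, the chain rule gives

$$\gamma\;(\partial_i\phi)\circ F=\sum_j\partial_j\big(\gamma B_{ji}\;\phi\circ F\big)-\Big(\sum_j\partial_j(\gamma B_{ji})\Big)\,\phi\circ F\ .$$

The new coefficients are admissible. At $\omega=0$ they are again constant, equal to $\lambda\,1_{j=i}$ and $0$. Applying this formula at most twice, we get for $|\alpha|\le2$

$$\gamma\;(\partial^\alpha\phi)\circ F=\sum_{|\beta|\le2}\partial^\beta\big(\gamma_\beta\;\phi\circ F\big)\ ,\qquad\gamma_\beta(\cdot,0)=\lambda\,1_{\beta=\alpha}\ ,\tag{4}$$

with admissible $\gamma_\beta$ that do not depend on $\phi$. Taking $\gamma=\chi$ and $\phi=f_\alpha$, and summing over $\alpha$, gives the first identity.

For the second, write $\hat b=b(y)-b(x)$ and $\hat\sigma=\sigma(y)-\sigma(x)$. Then $\partial_\theta F=\hat b\,s+\hat\sigma\,w'$ and $\nabla_{w'}F=\sigma_\theta$, and $\hat\sigma$ does not depend on $w'$. The Gaussian identity $\mathbf E_s[w'_j\,g]=s\,\mathbf E_s[\partial g/\partial w'_j]$ yields

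$$\partial_\theta\Gamma_s\,\phi=s\,\mathbf E_s\Big[\nabla\phi(F)\cdot\big(\chi\,\hat b+\hat\sigma\,\nabla_{w'}\chi\big)+\chi\,\mathrm{tr}\big(\nabla^2\phi(F)\,\hat\sigma\,\sigma_\theta^*\big)\Big]\ .$$

The coefficients of the derivatives of $\phi$ are admissible. They vanish at $\omega=0$, because $y=x$ there. Apply (4) with $\lambda=0$ to each term. ■

The following inequality is the key step. A matrix that differs from $I$ by a term of order $\sqrt s$ costs only a factor $1+O(s)$, because the leading part of that term is centered.

**Lemma 3.2** *Let $\Lambda$ be an admissible square matrix with $\Lambda(x,0)=I$. For any bounded continuous vector function $U$,*

$$\|\,\mathbf E_s[\Lambda\;U\circ F]\,\|\le e^{c_\Lambda s}\,\|U\|\ ,$$

*where $c_\Lambda$ depends only on the dimensions and on bounds for $\Lambda$ and its first two derivatives in $\omega$.*

**Proof:** For $s\ge1$ the left hand side is zero, so let $s<1$. Fix $x$ and a unit vector $v$. The function $g(\omega)=|\Lambda(x,\omega)^*v|^2$ has bounded first and second derivatives, and $g(0)=1$. Moreover $|\mathbf E_s\,\omega|=s$ and $\mathbf E_s|\omega|^2=s^2+2rs$. Taylor's formula gives $\mathbf E_s\,g\le1+c_\Lambda s$, hence

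$$v\cdot\mathbf E_s[\Lambda\;U\circ F](x)\le(\mathbf E_s\,g)^{1/2}\,\|U\|\le e^{c_\Lambda s}\,\|U\|\ .\qquad■$$

We use one classical fact about the Euler scheme. For Lipschitz coefficients and a fixed starting point, it converges in mean square to the solution at any fixed time as the mesh tends to zero, see Kloeden and Platen [13, Theorem 10.2.2]. No rate is needed.

**Proposition 3.3** *Assume $b,\sigma\in C_b^\infty$. Let $Q$ be the transition kernel over $[0,T]$, and $\bar Q$ the Euler kernel on any subdivision of $[0,T]$ with mesh $\Delta$. For any probability distribution $\mu$ with $\|\mu\|_{2,1}<\infty$,*

$$\|Q^*\mu\|_{2,1}\le c\,e^{cT}\,\|\mu\|_{2,1}\ ,\qquad\|\bar Q^*\mu-Q^*\mu\|\le c\,e^{cT}\,\Delta\,\|\mu\|_{2,1}\ .$$

**Proof:** Let the steps be $2s_1,\dots,2s_L$, and put $P^\theta=\Gamma_{s_1}\cdots\Gamma_{s_L}$. Given $\phi,f\in C_b^\infty$, start from $(u^L,f^L)=(\phi,f)$ and define backwards

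$$\begin{pmatrix}u^{l-1}\\ f^{l-1}\end{pmatrix}=\mathbf E_{s_l}\left[\begin{pmatrix}\chi&0\\ (s_l/\Delta)\,a&A\end{pmatrix}\begin{pmatrix}u^l\\ f^l\end{pmatrix}\circ F\right].$$

Here $s_l/\Delta$ is a fixed number in $[0,1]$, so Lemma 3.2 applies with a uniform constant and gives

$$\|f^0\|\le e^{cT}\,(\|\phi\|+\|f\|)\ .$$

We have $u^{l-1}=\Gamma_{s_l}u^l$, and by Lemma 3.1

$$Df^{l-1}=\Gamma_{s_l}Df^l+\Delta^{-1}\,(\partial_\theta\Gamma_{s_l})\,u^l\ .$$

Iterating and using the product rule, $Df^0=P^\theta Df+\Delta^{-1}\,\partial_\theta P^\theta\phi$. By (3),

$$|\langle\mu,\;P^\theta Df+\Delta^{-1}\,\partial_\theta P^\theta\phi\rangle|\le e^{cT}\,\|\mu\|_{2,1}\,(\|\phi\|+\|f\|)\ .\tag{5}$$

Both estimates follow from (5). Let $\bar Q^{(j)}$ be the Euler kernel after every step has been halved $j$ times. All the operators involved are contractions for the supremum norm. By (2), the operators $P^0$ and $P^1$ therefore differ from $\bar Q^{(0)}$ and $\bar Q^{(1)}$ respectively by at most $c\sum_ls_l^2\le c\,T\Delta$ in operator norm.

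First take $\phi=0$ and $\theta=0$ in (5), and let the mesh tend to zero. This gives

$$|\langle Q^*\mu,Df\rangle|\le e^{cT}\,\|\mu\|_{2,1}\,\|f\|\ .$$

Choosing $f$ with a single nonzero component bounds each $\|\partial^\alpha Q^*\mu\|$, which proves the first estimate.

Next take $f=0$ in (5) and integrate over $\theta\in[0,1]$. Since $\|\mu\|_{2,1}\ge1$,

$$|\langle\mu,\bar Q^{(1)}\phi-\bar Q^{(0)}\phi\rangle|\le c\,e^{cT}\,\Delta\,\|\mu\|_{2,1}\,\|\phi\|\ .$$

The same bound holds for $\bar Q^{(j+1)}-\bar Q^{(j)}$, with $2^{-j}\Delta$ in place of $\Delta$. Sum over $j$ and use $\langle\mu,\bar Q^{(j)}\phi\rangle\to\langle\mu,Q\phi\rangle$ to obtain the second estimate. ■

Put $\kappa_k=\max_{|\alpha|\le2}\|\partial^\alpha\Psi_k\|/\inf\Psi_k$, so that $\kappa_k\ge1$.

**Corollary 3.4** *Under Assumption A, for all $k\le n$,*

$$\|\bar Q_k^*\,\mu_{k-1}-Q_k^*\,\mu_{k-1}\|\le M_n\,\Delta_k\ ,\qquad|\mu_{k|k-1}|_{2,1}\le H_n\,\|\mu_0\|_{2,1}\ ,\tag{6}$$

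*with $H_n=c^n\,e^{c\,t_n}\,\kappa_1\cdots\kappa_{n-1}$ and $M_n=H_n\,\|\mu_0\|_{2,1}$.*

**Proof:** The Leibniz rule gives $\|\mu_k\|_{2,1}\le c\,\kappa_k\,\|\mu_{k|k-1}\|_{2,1}$. Alternate this inequality with Proposition 3.3. ■

## 4. Error estimates (weak sense)

Write $\|\cdot\|_\bullet$ for either of the norms $\|\cdot\|_{\rm w}$ and $\|\cdot\|_{\rm s}$. The error before the $k$–th correction splits as

$$\begin{aligned}K_h*\mathcal S^N(\pi_k)-\mu_{k|k-1}={}&K_h*\bar Q_k^*\,(\bar\mu_{k-1}-\mu_{k-1})+K_h*(\bar Q_k^*\,\mu_{k-1}-Q_k^*\,\mu_{k-1})\\&+\eta_k+(K_h*\mu_{k|k-1}-\mu_{k|k-1})\ .\end{aligned}\tag{7}$$

**Lemma 4.1** *If the constants $M_n$ and $H_n$ satisfy (6) for all $k\le n$, then*

$$\|\bar\mu_n-\mu_n\|_\bullet\le n\,\delta_1\cdots\delta_n\,\Big[M_n\max_{k\le n}\Delta_k+\max_{k\le n}\|\eta_k\|_\bullet+H_n\,C\,h^2\,\|\mu_0\|_{2,1}\Big]\ .$$

**Proof:** Let $e$ be the bracket, and let $\varepsilon_k=\|\bar\mu_k-\mu_k\|_\bullet$. By Lemma 1.1, $\bar\mu_k-\mu_k$ is obtained from (7) by applying the deterministic Markov kernel $R_k$ and multiplying by a random number in $[0,\delta_k]$.

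The first term of (7) has norm at most $\varepsilon_{k-1}$. By (6) and Lemma 2.2, the norms of the other three add up to at most $e$. Hence $\varepsilon_k\le\delta_k\,(\varepsilon_{k-1}+e)$. Since $\varepsilon_0=0$ and $\delta_k\ge1$, the claim follows. ■

**Theorem 4.2** *Under Assumption A, with $M_n$ and $H_n$ as in Corollary 3.4, for all $N\ge1$, all $h\ge0$ and all subdivisions,*

$$\sup_{\|\phi\|=1}\mathbf E_{\rm MC}|\langle\bar\mu_n-\mu_n,\phi\rangle|\le n\,\delta_1\cdots\delta_n\,\Big[M_n\max_{k\le n}\Delta_k+\frac1{\sqrt N}+H_n\,C\,h^2\,\|\mu_0\|_{2,1}\Big]\ .$$

*Without Assumption A, the same inequality holds with any constants $M_n$ and $H_n$ that satisfy (6).*

**Proof:** Insert the first bound of Lemma 2.1 in Lemma 4.1. ■

**Remark 4.3** The constants $M_n^{\max}$ and $H_n^{\max}$ of [1] satisfy (6) by their definition, and $n\le2^n$. Theorem 4.2 therefore contains [1, Theorem 6.2], with these same constants, under any regularity assumptions that make them exist. The constant $C$ is left unspecified in [1].

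**Remark 4.4** The constant $M_n$ of Corollary 3.4 depends on $\mu_0$ and on the past likelihoods, whereas [1, Lemma 3.1] states an Euler bound that is uniform in the starting distribution. We neither prove nor use that uniform bound, and it can fail under Assumption A.

Indeed, take $m=1$, $\sigma=0$, $t_1=1$, and $b(x)=x$ on $[0,3]$. Started from $x=1$, the Euler scheme with $L$ equal steps ends at $(1+1/L)^L$, which differs from the exact value $\exp(1)$. For each $L$, a smooth $\mu_0$ concentrated close enough to $1$ therefore gives a total variation error equal to $2$. Noise–free models, which are a stated motivation for regularization in [1], are nevertheless covered by Theorem 4.2.

## 5. Error estimates (strong sense)

Only the sampling term changes. Put $J_n=\max_{k\le n}\mathbf E_{\rm MC}\,J(\pi_k)$.

**Theorem 5.1** *Let $V<\infty$ and $0<h\le1$. Under Assumption A, or more generally with any constants $M_n$ and $H_n$ that satisfy (6),*

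$$\mathbf E_{\rm MC}\|\bar\mu_n-\mu_n\|\le n\,\delta_1\cdots\delta_n\,\Big[M_n\max_{k\le n}\Delta_k+\frac{C'\,(1+\sqrt{J_n})}{\sqrt{N h^m}}+H_n\,C\,h^2\,\|\mu_0\|_{2,1}\Big]\ .$$

*If $J(\mu_0)$ and $J(K)=\int|y|^{m+1}K(y)\,dy$ are finite, and $b,\sigma$ have at most linear growth, then $J_n$ is bounded independently of $N$, $h$ and the subdivisions.*

**Proof:** The inequality follows from Lemma 4.1 and the second bound of Lemma 2.1.

For the moments, the usual estimate for the Euler scheme, by the Burkholder and Gronwall inequalities, gives $J(\pi_k)\le c_k\,(1+J(\bar\mu_{k-1}))$ with $c_k$ independent of the subdivision. Since $\Psi_k\cdot\nu\le\delta_k\,\nu$ for any probability distribution $\nu$, and since sampling is unbiased,

$$\mathbf E_{\rm MC}\,J(\bar\mu_k)\le2^m\,\delta_k\,\big(\mathbf E_{\rm MC}\,J(\pi_k)+J(K)\big)\ .$$

Induction on $k$ completes the proof. ■

**Remark 5.2** As in Remark 4.3, this contains [1, Theorem 7.2] for $h\le1$. For $h>1$, the estimate of [1] is trivial once the unspecified constant $C$ is taken with $C\,H_n^{\max}\ge1$, since its right hand side is then at least $2$.
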